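# Slowly Varying Step Sizes Enlarge the Convergence Region of an Algorithm for the Variational Inequality and the Generalized Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-step algorithm of Pan, Kang, and Kwun for inverse strongly monotone mappings in Hilbert space. When the step sizes of its projection step vary slowly, we determine, apart from boundary cases, which upper bounds on the step sizes and lower bounds on the relaxation weights guarantee strong convergence. Planar examples with periodic step sizes show that this region shrinks without slow variation. We also determine the smaller region, apart from boundary cases, when the normalized bound $a$ on the projection step and the lower bound $E$ on the weights satisfy $a+E\ge1$.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $\phi$ maps $C$ into itself. For positive constants $\nu,\eta,\zeta$, we call $A:C\to H$

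(i) $\nu$-strongly monotone if $\langle u-v,Au-Av\rangle\ge\nu\|u-v\|^2$ on $C\times C$;

(ii) $\eta$-inverse strongly monotone if $\langle u-v,Au-Av\rangle\ge\eta\|Au-Av\|^2$ on $C\times C$;

(iii) $\zeta$-inverse strongly $\phi$-monotone if $\langle\phi(u)-\phi(v),Au-Av\rangle\ge\zeta\|Au-Av\|^2$ on $C\times C$.

Given $\theta:C\times C\to\mathbb R$, write $EP(\theta,A)$ for the set of $x\in C$ with $\theta(x,y)+\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Write $VI(B,\phi,C)$ for the set of $x\in C$ with $\langle Bx,\phi(y)-\phi(x)\rangle\ge0$ for all $y\in C$. With $A$ as in (ii) and $B$ as in (iii), Pan, Kang, and Kwun [1] approximate a point of

$$\Delta=\{x\in VI(B,\phi,C):\ \phi(x)\in EP(\theta,A)\}. \tag{1}$$

Their method, Algorithm 4 below, takes a projection step of size $\varpi_n$, an equilibrium step of size $\tau_n$, and a viscosity step that keeps weight $\eta_n$ on the current point. Their convergence theorem keeps $\varpi_n$ inside $(0,2\zeta)$ and $\tau_n$ inside $(0,2\eta)$. It also requires $\tau_{n+1}-\tau_n\to0$ and

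$$\varpi_{n+1}-\varpi_n\to0. \tag{2}$$

We ask how far these conditions can be relaxed. Two lines of earlier work bear on the question.

First, for averaged mappings, conditions such as (2) can usually be removed by the subsequence arguments of Maingé [2] and of Saejung and Yotkaew [3]. This suggests that (2) is only a convenience of the proof.

Second, relaxation permits longer steps. The best general bounds known to us come from the composition rules for conically averaged mappings of Bartz, Dao, and Phan [4, Proposition 2.5] and of Giselsson and Moursi [5]. These rules treat a projection as an arbitrary firmly nonexpansive mapping. Larger parameter ranges are known for some other methods with a subdifferential structure: see Salzo [6] for convex minimization, Xia [7] for a single projection step in continuous time, and Santamaria [8] for Douglas–Rachford splitting.

We show that the algorithm converges beyond the range given by the composition rules, and that (2) is then needed. Suppose that $\varpi_n\le2\zeta a$, $\tau_n\le2\eta b$, and $\eta_n\ge E$, where $a,b>0$ and $0<E<1$. Suppose also that the steps stay away from $0$ and the weights away from $1$. Define two quadratic forms on $\mathbb R^2$:

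$$\begin{aligned}
\Phi_0(r,s)&=(1-a)r^2+(1-b)s^2+E(r-s)^2,\\
\Phi_1(r,s)&=\frac{1-a}{a}\,r^2+(1-b)s^2+E(r-s)^2 .
\end{aligned} \tag{3}$$

Their difference is $\Phi_1-\Phi_0=(1-a)^2r^2/a\ge0$. Computing determinants and the values at $(1,1)$ gives

$$\begin{aligned}
\Phi_0\text{ is positive definite}&\iff a+b<2\ \text{ and }\ (1-a)(1-b)+E(2-a-b)>0,\\
\Phi_1\text{ is positive definite}&\iff ab<1\ \text{ and }\ (1-a)(1-b)+E(1-ab)>0.
\end{aligned} \tag{4}$$

Under the standing assumptions of Section 3, we prove the following.

- **With (2).** Strong convergence holds if $\Phi_1$ is positive definite, and can fail if $\Phi_1$ takes a negative value (Theorems 5 and 6). No condition on $\tau_{n+1}-\tau_n$ is needed.
- **Without (2).** Strong convergence holds if $\Phi_0$ is positive definite. It can fail if $\Phi_0$ takes a negative value and $a+E\ge1$, even when $\varpi_n$ is periodic and $\tau_n,\eta_n$ are constant (Theorems 5 and 7).

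The sufficient condition on $\Phi_0$ is what the methods of [2–5] give, and we claim no novelty for it. The new points are the larger region and the periodic examples. We do not decide the cases in which the relevant form is positive semidefinite and singular, nor the exact threshold without (2) when $a+E<1$.

Our Lyapunov function modifies the sum of the squared distance and Fukushima's regularized gap function [9], a sum used for projection dynamics in [7]. Its form was suggested by the multiplier method of Zames and Falb [10]. The linear example in Theorem 6 follows the use of complex multiplications by Huang, Ryu, and Yin [11].

## 2. Preliminaries

We impose the usual conditions on $\theta$:

(C1) $\theta$ vanishes on the diagonal;

(C2) $\theta(u,v)+\theta(v,u)\le0$ for $u,v\in C$;

(C3) $\limsup_{t\downarrow0}\theta(u+t(w-u),v)\le\theta(u,v)$ for $u,v,w\in C$;

(C4) every $\theta(u,\cdot)$ is convex and lower semicontinuous.

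**Lemma 1** (see [12]). *For $t>0$ and $v\in H$, exactly one point $z=S_tv\in C$ satisfies $t\theta(z,y)+\langle y-z,z-v\rangle\ge0$ for all $y\in C$. The mapping $S_t$ is firmly nonexpansive.*

For $\theta=0$, $S_t$ is the metric projection $\operatorname{proj}_C$. The following standard facts therefore apply to both of the first two steps of the algorithm.

**Lemma 2.** *Let $A:C\to H$ be $\frac12$-inverse strongly monotone, and put $T_t=S_t(I-tA)$. For $t,t'>0$ and $u,v\in C$:*

(a) *$\operatorname{Fix}(T_t)=EP(\theta,A)$, and $T_t$ is $(1+2t)$-Lipschitz;*

(b) *$\|T_tu-T_tv\|^2\le\|u-v\|^2-(1-t)\|(u-T_tu)-(v-T_tv)\|^2$;*

(c) *$\|T_{t'}u-T_tu\|\le|1-t'/t|\,\|u-T_tu\|$;*

(d) *$EP(\theta,A)$ is closed and convex. It contains every weak cluster point of a sequence $\{v_n\}\subset C$ such that $v_n-T_{t_n}v_n\to0$ and $\inf t_n>0$.*

*Proof.* Part (a) follows from the definitions. For all $d,m\in H$,

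$$\Big(\frac1t-1\Big)\|m\|^2+\|d-m\|^2=(1-t)\|d\|^2+\frac1t\|m-td\|^2. \tag{5}$$

Take $m=t(Au-Av)$ and $d=(u-T_tu)-(v-T_tv)$. Firm nonexpansiveness gives $\|T_tu-T_tv\|^2\le\|u-v-m\|^2-\|d-m\|^2$. Since $2\langle u-v,m\rangle\ge\|m\|^2/t$, part (b) follows from (5).

The point $z=T_tu$ also satisfies $z=S_{t'}(z+(t'/t)(u-z)-t'Au)$, which yields (c).

For (d), fix $0<t\le\min\{1,\inf t_n\}$. Then $T_t$ is nonexpansive by (b), and $v_n-T_tv_n\to0$ by (c). The fixed point set of a nonexpansive mapping $T$ on $C$ is closed and convex, and $I-T$ is demiclosed [13, Chapter 4]. □

**Lemma 3** (see [14]). *Let $\Gamma_n\ge0$ and $\Gamma_{n+1}\le(1-\nu_n)\Gamma_n+\nu_n\xi_n$, where $\nu_n\in[0,1]$, $\sum\nu_n=\infty$, and $\limsup\xi_n\le0$. Then $\Gamma_n\to0$.*

## 3. Main Results

Our standing assumptions are as follows. The bifunction $\theta$ satisfies (C1)–(C4), $A$ is $\eta$-inverse strongly monotone, and $B$ is $\zeta$-inverse strongly $\phi$-monotone. The transformation $\phi$ is $\nu$-strongly monotone and maps $C$ onto $C$. The mapping $\varrho:C\to H$ is $L$-Lipschitz, $\varsigma>0$, $\varsigma L<\nu$, and $\Delta\ne\emptyset$. The parameters satisfy

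(p1) $\inf\varpi_n>0$ and $\varpi_n\le2\zeta a$;

(p2) $\inf\tau_n>0$ and $\tau_n\le2\eta b$;

(p3) $\eta_n\ge E$ and $\sup\eta_n<1$;

(p4) $\zeta_n\in[0,1]$, $\zeta_n\to0$, and $\sum\zeta_n=\infty$.

**Algorithm 4** (see [1]). Starting from $x_0\in C$, compute

$$\begin{aligned}
u_n&=\operatorname{proj}_C[\phi(x_n)-\varpi_nBx_n],\qquad z_n=S_{\tau_n}(u_n-\tau_nAu_n),\\
y_n&=\operatorname{proj}_C[\zeta_n\varsigma\varrho(x_n)+(1-\zeta_n)z_n],\\
\phi(x_{n+1})&=\eta_n\phi(x_n)+(1-\eta_n)y_n .
\end{aligned} \tag{6}$$

**Theorem 5.** *Under the standing assumptions, suppose that either*

(i) *$\Phi_0$ is positive definite, or*

(ii) *$\Phi_1$ is positive definite and (2) holds.*

*Then $\{x_n\}$ converges strongly to the unique $x^*\in\Delta$ such that*

$$\langle\varsigma\varrho(x^*)-\phi(x^*),\phi(x)-\phi(x^*)\rangle\le0,\qquad\forall x\in\Delta. \tag{7}$$

*Proof.* **Step 1: normalization.** Multiply $B$ by $2\zeta$, multiply $A$ and $\theta$ by $2\eta$, and divide the step sizes by the same factors. This leaves (6) unchanged, so we may take $\zeta=\eta=1/2$. Positive definiteness is an open condition, so we may also increase $a$ slightly and assume that $a_0:=\sup\varpi_n<a$.

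The mapping $\phi$ is a bijection with a $1/\nu$-Lipschitz inverse. Hence $M=B\phi^{-1}$ is $\frac12$-inverse strongly monotone, and $f=\varsigma\varrho\phi^{-1}$ is a contraction with constant $k=\varsigma L/\nu$. By Lemma 2, the set

$$\Omega=\phi(\Delta)=EP(0,M)\cap EP(\theta,A)$$

is closed and convex. Condition (7) says that $p=\phi(x^*)$ is the unique fixed point of $\operatorname{proj}_\Omega f$. It suffices to prove that $w_n=\phi(x_n)$ tends to $p$. After a translation we have $p=0$ and

$$\langle f(0),w\rangle\le0,\qquad\forall w\in\Omega. \tag{8}$$

Below, $c$ and $K$ denote positive constants that may change from line to line. They do not depend on $n$ or on the points considered.

Fix $w\in C$, $0<\varpi\le a_0$, and $0<\tau\le b$. Put $P=1/a-1$ and

$$\begin{gathered}
u=\operatorname{proj}_C(w-\varpi Mw),\quad z=T_\tau u,\quad m=\varpi(Mw-M0),\quad g=w-u-m,\\
h=\varpi\langle M0,u\rangle,\qquad j=\langle g,u\rangle,\qquad q=2\langle m,w\rangle-\|m\|^2/a .
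\end{gathered}$$

The projection inequality reads

$$\langle g-\varpi M0,v-u\rangle\le0,\qquad\forall v\in C. \tag{9}$$

Using $0\in\Omega$, (9) with $v=0$, inverse strong monotonicity, and Lemma 2(b), we obtain

$$j\ge h\ge0,\qquad q\ge\Big(\frac1{a_0}-\frac1a\Big)\|m\|^2,\qquad\|u\|^2\ge\|z\|^2+(1-b)\|u-z\|^2. \tag{10}$$

The relation $w=u+m+g$ alone implies the identity

$$W:=\|w\|^2-\|g\|^2-P\|m\|^2=\|u\|^2+2j+q. \tag{11}$$

Finally, set $D=j+q+\|m\|^2+\|g\|^2+\|u-z\|^2$. Note that $\|w-z\|^2\le3D$.

In each case we construct a function $U_\varpi$ on $C$ such that

$$U_\varpi(w)\ge c\|w\|^2,\qquad\big|U_\varpi(w)-\|w\|^2\big|\le KD, \tag{12}$$

and such that, for $y\in C$, $0<\lambda\le1-E$, and $w'=w+\lambda(y-w)$,

$$U_\varpi(w')-U_\varpi(w)\le\lambda\big[\|y\|^2-\|z\|^2+K\|y-z\|^2-cD\big]. \tag{13}$$

**Step 2: case (i).** Take $U_\varpi(w)=\|w\|^2$. Then (12) is trivial, and

$$\|w'\|^2-\|w\|^2\le\lambda\big[\|y\|^2-\|w\|^2-E\|w-y\|^2\big]. \tag{14}$$

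Evaluate $\Phi_0$ on vectors by replacing squares with squared norms; it remains positive definite. By (10), (11), and (5),

$$\begin{aligned}
\|w\|^2+E\|w-z\|^2-\|z\|^2&\ge2j+q+\Phi_0(w-u,z-u)+\frac1a\|m-a(w-u)\|^2\\
&\ge cD .
\end{aligned}$$

Since $\|w-y\|^2\ge\|w-z\|^2-2\sqrt{3D}\,\|y-z\|$, Young's inequality gives (13).

**Step 3: case (ii).** Here $P+E=\Phi_1(1,0)>0$. With $R=PE/(P+E)$, we also have $1-b+R=\min_r\Phi_1(r,1)>0$. Define

$$V_\varpi(w)=W-2Eh .$$

By (10) and (11), $V_\varpi\ge0$. We claim that

$$V_\varpi(w')-V_\varpi(w)\le\lambda\big[\|y\|^2-W-R\|y-u\|^2\big]. \tag{15}$$

Let primes denote the quantities computed at $w'$ with the same $\varpi$. Write $\dot u=(u'-u)/\lambda$, and define $\dot w,\dot m,\dot g,\dot h$ likewise. Thus $\dot w=y-w=\dot u+\dot m+\dot g$. Put $\hat m=m+\dot m$ and $\hat g=g+\dot g$. Expanding the squares gives

$$\frac{V_\varpi(w')-V_\varpi(w)}{\lambda}=\|y\|^2-W-\|\hat g\|^2-P\|\hat m\|^2-(1-\lambda)X-2E\dot h, \tag{16}$$

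where, by the algebraic identity behind (11),

$$\begin{aligned}
X&=\|\dot w\|^2-\|\dot g\|^2-P\|\dot m\|^2\\
&=\|\dot u\|^2+2\langle\dot g,\dot u\rangle+\big(2\langle\dot m,\dot w\rangle-\|\dot m\|^2/a\big).
\end{aligned}$$

The last bracket is nonnegative by inverse strong monotonicity. Inequality (9) at $w$ and at $w'$ gives $\langle\dot g,\dot u\rangle\ge0$, so $X\ge0$. Inequality (9) with $v=u'$ gives $\dot h\ge\langle g,\dot u\rangle$. As $1-\lambda\ge E$, it follows that

$$(1-\lambda)X+2E\dot h\ge E\|\dot u\|^2+2E\langle\hat g,\dot u\rangle\ge E\|\hat g+\dot u\|^2-\|\hat g\|^2 .$$

So (16) is at most $\|y\|^2-W-P\|\hat m\|^2-E\|\hat g+\dot u\|^2$. Now $\hat m+(\hat g+\dot u)=y-u$, and for all $\alpha,\beta\in H$,

$$P\|\alpha\|^2+E\|\beta\|^2=R\|\alpha+\beta\|^2+\frac{\|P\alpha-E\beta\|^2}{P+E}.$$

This proves (15).

Choose $\epsilon\in(0,1)$ so small that $1-b+(1-\epsilon)R>0$ and $2\epsilon|P|\le1/a_0-1/a$. Define

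$$U_\varpi(w)=(1-\epsilon)V_\varpi(w)+\epsilon\|w\|^2 .$$

Then (12) holds. By (10), (11), (14), and (15),

$$\begin{aligned}
\frac{U_\varpi(w')-U_\varpi(w)}{\lambda}\le{}&\|y\|^2-\|z\|^2-2j-\frac q2-\epsilon\|g\|^2\\
&-(1-b)\|u-z\|^2-(1-\epsilon)R\|u-y\|^2 .
\end{aligned}$$

By Young's inequality, the second line is at most $-c\|u-z\|^2+K\|y-z\|^2$. Since $q\ge c\|m\|^2$, we obtain (13).

**Step 4: changing the step size.** Let $0<\tilde\varpi\le a_0$ and $\delta=|1-\tilde\varpi/\varpi|\le1$. We claim that, in case (ii),

$$|U_{\tilde\varpi}(w)-U_\varpi(w)|\le K\delta D. \tag{17}$$

Let tildes denote the quantities computed at $w$ with $\tilde\varpi$. We have $\|\tilde m-m\|=\delta\|m\|$, and Lemma 2(c) gives $\|\tilde u-u\|\le\delta\|m+g\|$. Hence $\|\tilde g-g\|\le K\delta\sqrt D$ and $|\tilde W-W|\le K\delta D$. Moreover,

$$\tilde h-h=(\tilde\varpi/\varpi-1)h+\tilde\varpi\langle M0,\tilde u-u\rangle .$$

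Inequality (9) for the two step sizes gives

$$\frac{\tilde\varpi}{\varpi}\langle g,\tilde u-u\rangle\le\tilde\varpi\langle M0,\tilde u-u\rangle\le\langle\tilde g,\tilde u-u\rangle .$$

Thus $|\tilde h-h|\le K\delta D$, and (17) follows.

**Step 5: convergence.** Put $\lambda_n=1-\eta_n$ and $\Gamma_n=U_{\varpi_{n-1}}(w_n)$. Let $D_n$ be the value of $D$ for $(w_n,\varpi_n,\tau_n)$. Then

$$|U_{\varpi_n}(w_n)-\Gamma_n|\le o(1)D_n. \tag{18}$$

In case (i) the left side is zero. In case (ii) this follows from (17), and it is our only use of (2).

Since $0\in C$, the definition of $y_n$ yields

$$\|y_n\|^2\le\big(\zeta_nk\|w_n\|+(1-\zeta_n)\|z_n\|\big)\|y_n\|+\zeta_n\langle f(0),y_n\rangle .$$

By Young's inequality and convexity of the square,

$$\|y_n\|^2-\|z_n\|^2\le\zeta_n\big(k\|w_n\|^2-\|z_n\|^2+2\langle f(0),y_n\rangle\big).$$

Because $\|w_n-z_n\|^2\le3D_n$, we have

$$k\|w_n\|^2-\|z_n\|^2\le-\tfrac12(1-k)\|w_n\|^2+KD_n .$$

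Lemma 2(a) gives $\|z_n\|\le K\|w_n\|$, and hence $\|y_n-z_n\|\le K\zeta_n(1+\|w_n\|)$. Insert these estimates into (13), and use (12), (18), and $\inf\lambda_n>0$. For all large $n$ we obtain

$$\Gamma_{n+1}\le(1-\nu_n)\Gamma_n+\lambda_n\zeta_n\big(2\langle f(0),y_n\rangle+K\zeta_n\big)-cD_n, \tag{19}$$

where $\nu_n=(1-k)\lambda_n\zeta_n/4$.

As $\|y_n\|\le K(1+\sqrt{\Gamma_n})$, (19) implies $\Gamma_{n+1}\le(1-\nu_n/2)\Gamma_n+K\nu_n$. So $\{\Gamma_n\}$, $\{w_n\}$, and $\{y_n\}$ are bounded. Put

$$\xi_n=\frac4{1-k}\big(2\langle f(0),y_n\rangle+K\zeta_n\big)-\frac{cD_n}{\nu_n},$$

with $\xi_n=0$ if $\nu_n=0$. Then $\Gamma_{n+1}\le(1-\nu_n)\Gamma_n+\nu_n\xi_n$.

Suppose that $\xi_n$ stays above a positive number along a subsequence. Along it $D_n\le K\nu_n\to0$, so $w_n-u_n$, $u_n-z_n$, and $z_n-y_n$ tend to zero. Along a further subsequence, $w_n$, $u_n$, and $y_n$ have a common weak limit, which lies in $\Omega$ by Lemma 2(d). By (8), the upper limit of $\xi_n$ along this subsequence is nonpositive, a contradiction. Lemma 3 now gives $\Gamma_n\to0$, and (12) gives $w_n\to0$. □

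We turn to the examples. In all of them $H$ is the complex plane, viewed as a real Hilbert space, and $\phi=I$, $\varrho=0$, and $0\in\Delta$. The solution of (7) is then $x^*=0$. In Theorems 6 and 7 we take

$$\zeta=\eta=\tfrac12,\qquad\tau_n=b,\qquad\eta_n=E,\qquad\zeta_n=\frac{\varepsilon}{n+1}, \tag{20}$$

with a small $\varepsilon>0$, and write $\lambda=1-E$. We use the fact that $I-N$ is $\frac12$-inverse strongly monotone whenever $N$ is nonexpansive.

**Theorem 6.** *If $\Phi_1$ takes a negative value, there is a planar problem satisfying the standing assumptions for which (20) and $\varpi_n=a$ give $|x_n|\to\infty$.*

*Proof.* Let $\Phi_1(r,s)<0$. Take $C=H$ and

$$Bx=(1-e^{ir/a})x,\qquad Ax=(1-e^{-is})x,\qquad\theta(x,y)=\frac{(1-b)s}{b}\langle ix,y\rangle .$$

Then $x_{n+1}=(E+\lambda(1-\zeta_n)\mu)x_n$, where

$$\mu=\frac{(1-a+ae^{ir/a})(1-b+be^{-is})}{1+i(1-b)s}.$$

Let $(r,s)$ tend to zero along its ray, and put $\omega=\max\{|r|,|s|\}$. Then

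$$\mu=1+i(r-s)+O(\omega^2),\qquad|\mu|^2=1-\frac{1-a}ar^2-(1-b)s^2+O(\omega^4).$$

Therefore

$$|E+\lambda\mu|^2=E+\lambda|\mu|^2-E\lambda|1-\mu|^2=1-\lambda\Phi_1(r,s)+O(\omega^3).$$

This exceeds $1$ for small $\omega$. Take $x_0=1$ and $\varepsilon$ small. □

The next result shows what is lost when (2) is dropped. One long step moves the iterate away from the solution. Many short steps then restore its direction with almost no loss of length.

**Theorem 7.** *Suppose that $\Phi_0$ takes a negative value and $a+E\ge1$. There are a planar problem and parameters satisfying the standing assumptions and (20), with $\{\varpi_n\}$ periodic and taking at most two values, for which $\{x_n\}$ does not converge to $x^*$. If $a\ge1$, the sequence can be made unbounded.*

*Proof.* By Theorem 6 we may assume that $\Phi_1\ge0$. Then $a\ne1$, and $\Phi_1(1,1)\ge0$ gives $ab\le1$. There are two cases.

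*Case I: $a>1$.* Then $b<1$. For fixed $r$, the minimum of $\Phi_0$ is attained at $s=Er/(1-b+E)$. Hence $\Phi_0(r,s)<0$ for some $0<s<r$.

*Case II: $a<1$.* Then $b>1$, since $\Phi_0$ takes a negative value. For fixed $s$, the minimum is attained at $r=Es/(1-a+E)$, and $E/(1-a+E)\in[1/2,1)$. Increasing $r$ slightly if necessary, we get $\Phi_0(r,s)<0$ with $0<s/2<r<s$.

**Step 1: the problem.** Put $\omega=\max\{r,s\}$ and

$$\mu_1=1-(1-a)(1-\cos r),\qquad\mu_2=1-(1-b)(1-\cos s),$$

$$x_+=Ee^{ir}+\lambda\mu_1\mu_2e^{is}.$$

Expanding as in Theorem 6 gives $|x_+|^2=1-\lambda\Phi_0(r,s)+O(\omega^4)$. Scale $(r,s)$ down so that $\omega<\pi/4$, $\mu_1,\mu_2>0$, and $|x_+|>1$. The argument of $x_+$ lies strictly between $r$ and $s$.

Let $C=\{\rho e^{it}:\rho\ge0,\ 0\le t\le\omega\}$, and define

$$Bx=x-e^{ir}\bar x+i\sigma,\qquad A(\rho e^{it})=\rho e^{it}-\rho e^{i\max\{t,s-t\}}, \tag{21}$$

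where $\sigma=0$ in Case I and $\sigma=2/(aE)$ in Case II. The mapping $I-B$ is an isometry. The mapping $I-A$ preserves moduli and does not increase angles, so it is nonexpansive.

In Case I, fix $s'\in(s,\arg x_+)$ and put $J=[s',r]$. In Case II, put $J=[s/2,s]$. Let $\Sigma=\{\rho e^{it}:\rho\ge0,\ t\in J\}$. In both cases $r\in J$, and $A$ vanishes on $\Sigma$.

The number $\chi_0=\arg(b+(1-b)e^{-is})$ lies in $(-\pi/2,\pi/2)$ and has the sign of $b-1$. Fix $\gamma$ and $\delta$ with

$$1<\gamma<\min\{2,|x_+|\},\qquad0<\delta<\min\{1,|\chi_0|\},\qquad\gamma':=\gamma(1-2\delta/\lambda)>1 .$$

In Case II, let $\chi(t)=\delta(t-r)$ on $[0,\omega]$. In Case I, use this formula on $J$, put $\chi=\chi_0$ on $[0,s]$, and interpolate linearly on $[s,s']$. Then $\chi$ is continuous and nondecreasing. Define

$$\theta(x,y)=\frac1b\tan\big(\chi(\arg x)\big)\langle ix,y\rangle,\qquad\theta(0,y)=0. \tag{22}$$

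This bifunction is continuous, linear in $y$, and zero on the diagonal. If $x$ and $y$ have arguments $t$ and $t'$, then

$$b\big(\theta(x,y)+\theta(y,x)\big)=|x||y|\big(\tan\chi(t)-\tan\chi(t')\big)\sin(t'-t)\le0 .$$

So (C1)–(C4) hold. Also $0\in\Delta$, since $A0=0$ and $\langle B0,y\rangle=\sigma\operatorname{Im}y\ge0$ on $C$.

Substitution into the inequality of Lemma 1 shows that

$$S_b(\rho e^{i(t+\beta)})=\rho\cos\beta\;e^{it} \tag{23}$$

whenever $t\in[0,\omega]$ and $\beta=\chi(t)$, and also whenever $t=\omega$ and $\chi(\omega)\le\beta<\pi/2$. Indeed, if $z$ denotes the right side, that inequality becomes $(\tan\chi(t)-\tan\beta)\langle iz,y\rangle\ge0$ for $y\in C$.

Write $T=S_b(I-bA)$, and consider the two self-mappings of $C$ given by

$$Gx=Ex+\lambda T\operatorname{proj}_C(x-aBx),\qquad G_0x=Ex+\lambda Tx .$$

They are the steps of (6) with $\zeta_n=0$ and with $\varpi_n=a$ and $\varpi_n=0$, respectively. Both are Lipschitz, with constant $\Lambda=(1+2a)(1+2b)$.

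**Step 2: the long step.** Let $x=\rho e^{ir}$, where $\rho>0$ is arbitrary in Case I and $\rho\le2/E$ in Case II. The point $x-aBx$ has real part $\rho\mu_1>0$ and imaginary part $\rho(1-a)\sin r-a\sigma\le0$. Its projection onto $C$ is thus $u=\rho\mu_1$. Next,

$$u-bAu=\rho\mu_1e^{is}\big(b+(1-b)e^{-is}\big).$$

Formula (23), with $t=s$ and $\beta=\chi_0$, gives $Tu=\rho\mu_1\mu_2e^{is}$. Hence, for these $\rho$,

$$G(\rho e^{ir})=\rho x_+. \tag{24}$$

Let $Z=\{x\in C:|x|\ge1,\ |\arg x-r|\le\iota\}$. We claim that, for small $\iota>0$ and all $x\in Z$,

$$Gx\in\Sigma,\qquad|Gx|\ge\max\{\gamma,E|x|\},\qquad\text{and in Case I, }\ |Gx|\ge\gamma|x|. \tag{25}$$

Any two vectors of $C$ have a nonnegative inner product, so $|Gx|\ge E|x|$. This exceeds $\gamma$ when $|x|>2/E$. Whenever (24) applies to $\rho=|x|$, we have $|Gx-\rho x_+|\le\Lambda\iota\rho$. For small $\iota$ this proves the remaining bounds on $|Gx|$. It also proves $Gx\in\Sigma$ in Case I, because $x_+$ is an interior point of $\Sigma$.

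In Case II we have $Z\subset\Sigma$ for small $\iota$, so it suffices to show that $T(C)\subset\Sigma$. Let $u=\rho e^{it}\in C$ with $\rho>0$, and put $v=u-bAu$. If $t\ge s/2$, then $v=u$. Otherwise,

$$v=\rho e^{is/2}\big(\cos(s/2-t)+i(2b-1)\sin(s/2-t)\big).$$

In either event $s/2\le\arg v<s+\pi/2$. Since $\chi(s/2)<0$, the intermediate value theorem and (23) give $S_bv\in\Sigma$. This proves (25).

**Step 3: the return.** Let $x=\rho e^{i(r+d)}\in\Sigma$ with $\rho>0$, and put $\beta=\delta d/(1+\delta)$. Then $Ax=0$, and (23) with $t=r+d/(1+\delta)$ yields

$$G_0x=x\big(E+\lambda\cos\beta\;e^{-i\beta}\big).$$

The factor in brackets has modulus in $[1-\beta^2,1]$. Its argument lies between $0$ and $-\beta$, and has absolute value at least $\lambda|\sin\beta\cos\beta|\ge\lambda|\beta|/2$.

The orbit of $x$ under $G_0$ therefore stays in $\Sigma$. Its successive values $d_l,\beta_l$ satisfy

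$$|d_{l+1}|\le|d_l|-\lambda|\beta_l|/2\le(1-\lambda\delta/4)|d_l| .$$

Thus $\sum|\beta_l|\le2/\lambda$, and $\sum\beta_l^2\le2\delta/\lambda$ because $|\beta_l|\le\delta$. Hence there is an integer $N\ge1$ such that, for every nonzero $x\in\Sigma$,

$$|\arg G_0^Nx-r|\le\iota/2,\qquad|G_0^Nx|\ge(1-2\delta/\lambda)|x| .$$

Put $\Pi=G_0^NG$. Since $1-2\delta/\lambda>1/2$, (25) gives, for $x\in Z$,

$$|\arg\Pi x-r|\le\iota/2,\qquad|\Pi x|\ge\max\{\gamma',E|x|/2\}. \tag{26}$$

In Case I it also gives $|\Pi x|\ge\gamma'|x|$.

**Step 4: admissible parameters.** Let $0<\varepsilon<\min\{1,a\}$. Put $\varpi_n=a$ when $N+1$ divides $n$, and $\varpi_n=\varepsilon$ otherwise. Together with (20), this satisfies (p1)–(p4).

At each $x\in C$, a step of (6) differs from the corresponding mapping $G$ or $G_0$ by at most $K\varepsilon(1+|x|)$, where $K$ is independent of $\varepsilon$ and $n$. Suppose that $N+1$ divides $n$ and $x_n\in Z$. The Lipschitz bounds, applied over one period, and (26) give

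$$|x_{n+N+1}-\Pi x_n|\le K'\varepsilon|x_n|\le\frac{2K'\varepsilon}{E}|\Pi x_n|,$$

where $K'$ is again independent of $\varepsilon$ and $n$. For small $\varepsilon$, (26) now implies $x_{n+N+1}\in Z$. In Case I we also get $|x_{n+N+1}|\ge\sqrt{\gamma'}\,|x_n|$. Starting from $x_0=e^{ir}$, the sequence has modulus at least $1$ at the start of every period, and it is unbounded in Case I. □

When $\Phi_1$ is positive definite, Theorem 5 shows that either of these two step sizes, used alone, gives convergence on the same problem. The failure is then caused by switching between them.

If the weights may be chosen freely, the restriction $a+E\ge1$ disappears.

**Corollary 8.** *Fix $a,b>0$, and ask whether some $E\in(0,1)$ guarantees $x_n\to x^*$ under the standing assumptions.*

(i) *With (2), such an $E$ exists if $a+b<2$, and does not exist if $a+b>2$.*

(ii) *Without (2), such an $E$ exists if $a,b<2$ and $(2-a)(2-b)>1$. It does not exist if $\max\{a,b\}\ge2$ or $(2-a)(2-b)<1$.*

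*Proof.* Both forms are nondecreasing in $E$. At $E=1$ they become

$$\Phi_1=r^2/a-2rs+(2-b)s^2,\qquad\Phi_0=(2-a)r^2-2rs+(2-b)s^2 .$$

Under the conditions for existence, the relevant form is positive definite, and it remains so for $E$ near $1$. Theorem 5 then applies. Under the conditions for nonexistence, it takes a negative value. Given $E$, apply Theorem 6 or 7 with the constant weight $\max\{E,1-a\}$, which satisfies (p3). □

For instance, let $\varpi_n\le3\zeta$ and $\tau_n\le\eta/5$, so that $a=3/2$ and $b=1/10$. By (4), weights $\eta_n\ge3/5$ guarantee convergence under (2). Without (2), no lower bound on the weights does, since $(2-a)(2-b)=19/20$.

Finally, switching can also destroy convergence for the variational inequality alone. If $\theta=0$ and $A=0$, then $z=u$, and the proof of Theorem 5(ii) needs only $P+E>0$, that is, $a(1-E)<1$. Any bound on slowly varying steps is then admissible once $E$ is close enough to $1$. This is false without (2).

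**Example 9.** Let $\theta=0$, $A=0$, $C=\{x:\operatorname{Im}x\le1\}$, and $Bx=(\frac1{200}-i)x$. This mapping is strongly monotone and inverse strongly monotone, and $\Delta=\{0\}$. Take $x_0=1$, $\zeta_n=10^{-4}/(n+1)$, and any weights $\eta_n\in[0,1)$. Put $\varpi_n=48$ if $1/4\le|x_n|\le1/2$ and $\arg x_n\in[-\pi/3,-\pi/6]$, and put $\varpi_n=1/10$ otherwise. Then $|x_n|\ge1/4$ for all $n$.

*Proof.* Write $x_{n+1}=x_n(1+\lambda_n\xi_n)$, where $\lambda_n=1-\eta_n$ and $\xi_n=((1-\zeta_n)u_n-x_n)/x_n$. Every short step has $|\xi_n|\le0.11$, so it changes the argument by less than $\pi/12$. For a short step with $|x_n|\le1/2$, the projection is inactive, which gives $\operatorname{Im}\xi_n>0$ and $\operatorname{Re}\xi_n\ge-\operatorname{Im}\xi_n/100$.

At a long step, $\operatorname{Re}x_n\ge1/8$ and $\operatorname{Im}x_n\le-1/8$, so $u_n=0.76\operatorname{Re}x_n-48\operatorname{Im}x_n+i$. Hence $\xi_nx_n$ has real part at least $5.8$ and imaginary part in $(0,1.5]$, and its argument lies in $(0,\pi/12)$. Thus $0<\arg\xi_n<5\pi/12$, and $\operatorname{Re}\xi_n\ge\operatorname{Im}\xi_n/4>0$.

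These inequalities between real and imaginary parts pass from $\xi_n$ to

$$\log(1+\lambda_n\xi_n)=\int_0^{\lambda_n}\frac{\xi_n+t|\xi_n|^2}{|1+t\xi_n|^2}\,dt .$$

Consider a run of consecutive steps starting in the annulus $1/4\le|x|\le1/2$. The argument increases along the run, and the arc $[-\pi/4,-\pi/6]$ is swept only by long steps. If the run makes $l$ complete turns, the change in $\log|x_n|$ is therefore at least

$$\frac14\cdot\frac{\pi l}{12}-\frac{2\pi(l+1)}{100}\ge-\frac\pi{50}.$$

A step from $|x|>1/2$ is short, so it ends at modulus at least $0.44$. Since $0.44e^{-\pi/50}>1/4$, the modulus never falls below $1/4$. □
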